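\documentclass[11pt]{article}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[margin = 1in]{geometry}
\usepackage{hyperref, enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ab}{{\mathbf{a}\mathbf{b}}}
\DeclareMathOperator{\artanh}{artanh}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp uniform approximation rates for the bounded two-layer networks of the unsupervised Legendre--Galerkin method}
\author{Claude}
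\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unsupervised Legendre--Galerkin neural networks (ULGNet) predict the spectral coefficients of the solution of a parametric elliptic equation. Their convergence theory, due to Ko, Yun and Hong, passes each output through a bounded invertible activation such as $\tanh$, and rests on a universal approximation theorem for the resulting class. We determine the quantitative form of that theorem for two-layer networks. With $n$ neurons per input variable, ordinary networks approximate a Barron ball uniformly at the dimension-free rate $n^{-1/2}$. With a $\tanh$ output, on a ball of sufficiently large fixed radius $B$, the worst uniform error over all dimensions and all targets within the output range has exact order $(\log n)^{-2}$. If the targets keep a distance $\delta\le1/2$ from saturation, the rate is algebraic with an exponent of order $\sqrt\delta/\log B$. Without such a margin, no bounded, continuous, invertible output activation gives an algebraic rate. We also prove two mean-square lower bounds for the $\tanh$ output. For uniform inputs, each dimension-free algebraic rate fails on a large enough ball if the pre-activations stay bounded in $L^2$. For ReLU hidden units and a suitable non-uniform law on the square, convergence can be arbitrarily slow although ordinary networks converge arbitrarily fast. The lower bounds need no bound on the weights, and they carry over to the ULGNet solution for any number of basis functions and samples.
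\end{abstract}

\section{Introduction}
Neural networks are now widely used to solve partial differential equations (PDEs), either one instance at a time \cite{PINN} or for a whole family of data at once \cite{DON}. Much of their appeal for problems with many parameters comes from a theorem of Barron \cite{B92,B93}. If a function has a finite first Fourier moment, then two-layer networks of width $n$ approximate it at the rate $n^{-1/2}$, whatever the number of variables.

Networks that learn a family of solutions usually need a database of solved instances, and they do not satisfy boundary conditions exactly. The unsupervised Legendre--Galerkin neural network (ULGNet) of Choi, Kim and Hong \cite{CKH} avoids both difficulties. It maps the parameter $\om$ of the data to the coefficients of a Legendre expansion, and it is trained on the Galerkin residual. Ko, Yun and Hong \cite{KYH} proved that, for a fixed basis, the trained network converges to the Galerkin solution when first the number of samples and then the network size tend to infinity. Their generalization estimate needs a uniformly bounded class of networks. They obtain one by applying a bounded activation with a continuous inverse, such as the logistic function or $\tanh$, to every output. They show that the bounded class still approximates the exact coefficients uniformly \cite[Theorem 2.2]{KYH}, deduce that the approximation error tends to zero \cite[Theorem 3.2]{KYH}, and point to Barron's theorem as the source of an explicit rate in high dimension \cite[Remark 3.3]{KYH}. Later work treats fractional equations \cite{SGH} and gives explicit estimates for a finite element variant whose networks have a linear output layer \cite{HKL}. We know of no rate for the bounded class itself.

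The aim of this paper is to find that rate. The output activation looks harmless, but it is not. A bounded network approximates a target $g$ only if its pre-activation approximates $\artanh g$, and this is a much harder task for a single hidden layer. Allow $n$ neurons per input variable, and let $E_n$ be the worst uniform error over all dimensions and all targets with Barron norm at most $B$ and $|g|<1-\delta$. For $B$ above an absolute constant, $0\le\delta\le1/2$ and $n\ge B$, we prove
\begin{equation}\label{intro_rate}
c\,\lambda^{-2}e^{-C\sqrt\delta\,\lambda}\le E_n\le C\,\lambda^{-2}e^{-c\sqrt\delta\,\lambda},\qquad \lambda=\frac{\log n}{\log B}
\end{equation}
(Theorem \ref{thm_sharp}). The hypothesis of \cite{KYH} corresponds to $\delta=0$. There, accuracy $\eps$ costs $B^{\Theta(1/\sqrt\eps)}$ neurons per variable instead of $O(B^2/\eps^2)$. Changing the output activation does not restore an algebraic rate as long as it is bounded, continuous and invertible (Theorem \ref{thm_all}). Hard clipping, which is not invertible, loses nothing.

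The main theorem of \cite{KYH} measures the error in mean square over the parameters, and we give two lower bounds in that norm. Theorem \ref{thm_L2} concerns the uniform law and assumes a bound on the $L^2$ norm of the pre-activation. Theorem \ref{thm_slow} has no such assumption, but it uses ReLU hidden units, a non-uniform law and a merely continuous target. We do not determine the mean-square rate for the uniform law with unrestricted pre-activations.

The closest earlier results are those on depth separation. Eldan and Shamir \cite{ES} and Daniely \cite{Dan} found compositions that need exponentially wide two-layer networks, and Daniely related the width to polynomial approximation of the outer function. Further separations appear in \cite{SES,VJOB,SRV}, and the recent preprint \cite{Prod} gives matching width bounds for Lipschitz functions under product distributions. It is also known that composition can increase the Barron norm exponentially \cite{LGMRA}, and that inversion in the Wiener algebra is not norm-controlled \cite{Nik}. The hard targets in the separation results are built from oscillatory or non-smooth ingredients. Here the outer function is analytic and imposed by the architecture, and the inner function ranges over a fixed Barron ball. To our knowledge, no matching bounds were known in this setting.

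For the upper bound we replace the outer function by a polynomial, as in \cite{SES,VJOB}. For the lower bounds we use the pattern matrix method of Sherstov \cite{She}, which builds on work of Razborov \cite{Raz}, with the strongly balanced matrices of Lee and Zhang \cite{LZ}. To apply it to networks with arbitrary weights, we show that the low Fourier modes of any ridge function on a cube form a tensor of low rank. This is an analogue for the cube of the polynomial projections of ridge functions on the ball used in \cite{Pet,Mai}.

Section \ref{prelim} fixes the setting. Section \ref{abstract} proves the approximation results for scalar targets, and Section \ref{pde} transfers them to elliptic problems. Section \ref{concl} closes with the questions that remain.

\section{Preliminaries and mathematical setting}\label{prelim}
The parameter domain is $\Omega=[0,1]^d$. We write $\|\cdot\|_p$ for the $L^p(\Omega)$ norm with respect to Lebesgue measure, and $|\xi|_1$ for the $\ell^1$ norm of a vector. The letters $c$ and $C$ denote positive absolute constants unless a dependence is indicated.

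Let $T_k$ and $U_k$ be the Chebyshev polynomials of the first and second kind. Let $q$ be a polynomial of degree at most $K$, and let $\|q\|$ be its maximum modulus on $[-1,1]$. We use three classical inequalities \cite{BE}.
\begin{itemize}
\item Markov: $\|q'\|\le K^2\|q\|$.
\item Remez: $\|q\|\le T_K(4/|X|-1)\sup_X|q|$ for every $X\subset[-1,1]$ of measure $|X|>0$.
\item Bernstein: $|q|\le\rho^K\|q\|$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\rho>1$.
\end{itemize}
Every point of $[-1,1]$ is within $1/m$ of the grid $\Gamma_m=\{-1+2j/m:0\le j\le m\}$. Markov's inequality therefore gives
\begin{equation}\label{grid}
\|q\|\le2\max_{\Gamma_m}|q|\qquad\text{if }m\ge2K^2.
\end{equation}
We also use the Fej\'er kernel
\[
F_\ell(t)=\sum_{|j|<\ell}\Big(1-\frac{|j|}{\ell}\Big)e^{2\pi\ii jt}=\frac{\sin^2(\pi\ell t)}{\ell\sin^2(\pi t)}.
\]
It is nonnegative, has integral one over a period, and satisfies $F_\ell(t)\le1/(4\ell t^2)$ for $|t|\le1/2$.

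\subsection{Legendre--Galerkin neural network}
As in \cite{KYH}, let $\nu\ge0$ and consider
\begin{equation}\label{main_eq}
-u''+\nu u=f(\cdot\,;\om)\quad\text{in }I=(-1,1),
\end{equation}
with homogeneous Dirichlet or Neumann conditions and $f\in C(\Omega;L^1(I))$. The basis functions are $\phi_k=L_k+b_kL_{k+2}$, $1\le k\le N-1$, where $L_k$ is the Legendre polynomial. Here $b_k=-1$ in the Dirichlet case and $b_k=-k(k+1)/((k+2)(k+3))$ in the Neumann case. The stiffness matrix is diagonal \cite[Lemma 4.2]{KYH}:
\begin{equation}\label{stiff}
\int_I\phi_j'\phi_k'\dd x=-(4k+6)\,b_k\,\delta_{jk}.
\end{equation}
The Galerkin solution is $u_N=\sum_k\alpha^*_k(\om)\phi_k$. A map $\alpha:\Omega\to\R^{N-1}$ defines the prediction $u[\alpha]=\sum_k\alpha_k(\om)\phi_k$. ULGNet selects $\alpha$ from a class $\NN_n$ of networks by minimizing the squared Galerkin residual at $M$ random parameters, and the resulting prediction is denoted by $u_{N,n,M}$. Our lower bounds hold for every member of the class under consideration, so the training procedure plays no further role.

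\subsection{Bounded neural networks}
Fix a hidden activation $\sigma$, either ReLU or $\tanh$, and define
\[
\Sigma_n=\Big\{c_0+\sum_{i=1}^nc_i\sigma(w_i\cdot\om+t_i)\Big\},\qquad
\RR_n=\Big\{\sum_{i=1}^n\varphi_i(w_i\cdot\om):\ \varphi_i\in C(\R)\Big\},
\]
with no restriction on $c_i,t_i\in\R$ or $w_i\in\R^d$. The class $\RR_n$ of ridge sums contains $\Sigma_n$, and also the two-layer networks with any other continuous hidden activation.

We call $\tau$ an \emph{admissible output activation} if it is an increasing homeomorphism from $\R$ onto $(-1,1)$, and we write $\psi=\tau^{-1}$. Given a constant $C_\alpha>\sup_\Omega|\alpha^*|$, the two-layer version of the bounded class of \cite{KYH} is
\[
\NN_n=\big\{C_\alpha\big(\tau(v_1),\dots,\tau(v_{N-1})\big):\ v_1,\dots,v_{N-1}\in\Sigma_n\text{ share their hidden units}\big\}.
\]
We call the $v_k$ \emph{pre-activations}. The two examples named in \cite{KYH}, the logistic function and $\tanh$, both give the class with $\tau=\tanh$.

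The Barron norm of $g:\Omega\to\R$ is
\[
\|g\|_\BB=\inf\Big\{\int_{\R^d}(1+|\xi|_1)\dd|\mu|(\xi):\ g(\om)=\int_{\R^d}e^{\ii\xi\cdot\om}\dd\mu(\xi)\text{ on }\Omega\Big\},
\]
where $\mu$ ranges over complex measures. The weight is submultiplicative, so $\|g_1g_2\|_\BB\le\|g_1\|_\BB\|g_2\|_\BB$. Barron \cite{B93} proved that $\Sigma_n$ approximates $g$ within $C\|g\|_\BB n^{-1/2}$ in $L^2(\mathbb P)$, for every probability law $\mathbb P$ on $\Omega$. The uniform version below goes back to \cite{B92}; see \cite[Proposition 2.2]{CPV} for ReLU. We recall the argument in a form that covers both activations.

\begin{lemma}\label{lem_barron}
For all $d,n\ge1$, we have $\inf_{v\in\Sigma_{dn}}\|v-g\|_\infty\le C\|g\|_\BB\,n^{-1/2}$.
\end{lemma}
\begin{proof}
If $dn=1$, take $v=0$. Otherwise let $\dd\mu=e^{\ii\vartheta(\xi)}\dd|\mu|$ represent $g$, which we may assume nonconstant. For $|t|\le|\xi|_1$,
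\[
\cos(t+\vartheta)=\cos(\vartheta-|\xi|_1)-\int_{-|\xi|_1}^{|\xi|_1}\sin(b+\vartheta)\mathbf 1_{\{t>b\}}\dd b .
\]
Hence $g(\om)=c_0+W\,\E[\zeta\mathbf 1_{\{\xi\cdot\om>b\}}]$, where $W=2\int|\xi|_1\dd|\mu|$, the pair $(\xi,b)$ has law $W^{-1}\mathbf 1_{\{|b|\le|\xi|_1\}}\dd b\dd|\mu|$, and $|\zeta|\le1$. Let $s(t)=(1+\tanh t)/2$ or $s(t)=t_+-(t-1)_+$. Replacing the indicator by $s(L(\xi\cdot\om-b))$ changes $g$ by at most $|\mu|(\R^d)/L$, which is negligible for large $L$.

Since $s$ is monotone, these functions of $(\xi,b)$, indexed by $\om$, form a class of pseudo-dimension at most $d+1$. By symmetrization, contraction and the entropy bound for such classes \cite{VW}, an empirical mean over $j$ samples has expected uniform error at most $CW\sqrt{d/j}$. Take $j=\lfloor dn/2\rfloor$.
\end{proof}

\subsection{Problem formulation}
After division by $C_\alpha$, each coefficient is a scalar function with values in $(-1,1)$. For $B>0$ and $0\le\delta<1$, set
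\begin{equation}\label{def_E}
\begin{aligned}
\KK_d(B,\delta)&=\{g:[0,1]^d\to\R:\ \|g\|_\BB\le B,\ \|g\|_\infty<1-\delta\},\\
E_n^\tau(B,\delta)&=\sup_{d\ge1}\ \sup_{g\in\KK_d(B,\delta)}\ \inf_{v\in\Sigma_{dn}}\|\tau(v)-g\|_\infty.
\end{aligned}
\end{equation}
The width is $dn$, as in Lemma \ref{lem_barron}. If $\tau$ is replaced by the identity, or by the clipping map $t\mapsto\max\{-1,\min\{1,t\}\}$, that lemma bounds \eqref{def_E} by $CBn^{-1/2}$. We ask what happens when $\tau$ is admissible.

\section{Abstract approximation analysis}\label{abstract}

\subsection{From ridge sums to polynomials}
We construct a function $G_m$ of bounded Barron norm with the following property: a ridge sum that is nearly a function of $G_m$ is nearly a polynomial in $G_m$ of logarithmic degree, on the levels $G_m\in\Gamma_m$. The first step removes the dependence on the hidden activation and on the size of the weights.

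\begin{lemma}\label{lem_rank}
Let $v\in\RR_n$ and $\ell\ge1$. There is a linear combination $\tilde v$ of at most $n(2\ell d+1)$ exponentials $e^{\eta\cdot\om}$, $\eta\in\R^d$, such that $\int_\Omega vP\dd\om=\int_\Omega\tilde vP\dd\om$ for every $1$-periodic trigonometric polynomial $P$ of degree at most $\ell$ in each variable.
\end{lemma}
\begin{proof}
It suffices to treat one term $\varphi(w\cdot\om)$. Let $\Pi$ map a function on $\Omega$ to the vector of its Fourier coefficients with indices $\xi\in\{-\ell,\dots,\ell\}^d$. For $z>0$,
\[
\big(\Pi e^{zw\cdot\om}\big)_\xi=\prod_{j:\,w_j\ne0}\frac{e^{zw_j}-1}{zw_j-2\pi\ii\xi_j}\ \prod_{j:\,w_j=0}\mathbf 1_{\{\xi_j=0\}}.
\]
This is the product of the factor
\[
\prod_{j:\,w_j\ne0}\frac{e^{zw_j}-1}{\prod_{|i|\le\ell}(zw_j-2\pi\ii\, i)},
\]
which does not depend on $\xi$, and a polynomial in $z$ of degree at most $2\ell d$. So the vectors $\Pi e^{zw\cdot\om}$, $z>0$, span a complex space of dimension at most $2\ell d+1$. Choose a basis among them.

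By the Stone--Weierstrass theorem, the span of the functions $t\mapsto e^{zt}$, $z>0$, is dense in the continuous functions on any compact interval. Since $\Pi$ is continuous and finite-dimensional spaces are closed, $\Pi\varphi(w\cdot\om)$ is a combination of the basis vectors.
\end{proof}

We now define the target. Let $Q\ge2$ be a power of two, let $H_0$ be a $Q\times Q$ Hadamard matrix, and put
\[
H=\begin{pmatrix}H_0&-H_0\\-H_0&H_0\end{pmatrix}=(H_{ab})_{0\le a,b<2Q}.
\]
The entries of $H$ are $\pm1$, its rows and columns sum to zero, and its spectral norm is $2\sqrt Q$. Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]$. On $\Omega=[0,1]^{2m}$, define
\begin{equation}\label{def_G}
G_m(\om)=\frac1m\sum_{j=1}^m\ \sum_{a,b=0}^{2Q-1}H_{ab}\,\chi(2Q\om_j-a)\,\chi(2Q\om_{m+j}-b).
\end{equation}
For fixed $j$ the $4Q^2$ products have disjoint supports, and by dilation each has Barron norm at most $CQ$. Thus, with an absolute constant $C_\chi$ and for every $m$,
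\begin{equation}\label{G_norm}
\|G_m\|_\infty=1,\qquad\|G_m\|_\BB\le C_\chi Q^3.
\end{equation}

Next we associate a function on $\{\pm1\}^m$ with each function on $\Omega$. Let $\varrho_a$ be the uniform probability density on $\{t:2Qt-a\in[1/4,3/4]\}$, and let $K_a=F_\ell*\varrho_a$ be its periodic convolution with the Fej\'er kernel. Translation by $t$ changes $\varrho_a$ by at most $\min\{2,8Q|t|\}$ in $L^1$. Splitting the convolution at $|t|=t_0=(8Q\ell)^{-1/2}$, we get
\[
\|K_a-\varrho_a\|_{L^1(0,1)}\le8Qt_0+\frac1{\ell t_0}\le6\sqrt{Q/\ell}.
\]
The mean of $\varrho_a$ over $a$ is at most $2$ almost everywhere, so the mean of $K_a$ is at most $2$. For $\mathbf a,\mathbf b\in\{0,\dots,2Q-1\}^m$, put $K_\ab(\om)=\prod_jK_{a_j}(\om_j)K_{b_j}(\om_{m+j})$, and define $\varrho_\ab$ likewise. Both are probability densities. With $\E$ denoting the mean over $(\mathbf a,\mathbf b)$,
\begin{equation}\label{kernel}
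\|K_\ab-\varrho_\ab\|_1\le12m\sqrt{Q/\ell},\qquad\E K_\ab\le4^m.
\end{equation}
The vector $Z=(H_{a_jb_j})_{j=1}^m$ is uniformly distributed on $\{\pm1\}^m$. Writing $\bar z=m^{-1}\sum_jz_j$, we have
\begin{equation}\label{level}
G_m=\bar Z\quad\text{on the support of }\varrho_\ab.
\end{equation}
For $z\in\{\pm1\}^m$, define
\[
\TT_\ell v(z)=\E\Big[\int_\Omega vK_\ab\dd\om\ \Big|\ Z=z\Big].
\]
For a function $\Phi$ on $\{\pm1\}^m$ and $J\subset\{1,\dots,m\}$, let $\widehat\Phi(J)=\E[\Phi(Z)\prod_{j\in J}Z_j]$. The next lemma combines Lemma \ref{lem_rank} with the pattern matrix computation of \cite{She,LZ}.

\begin{lemma}\label{lem_pattern}
For $v\in\RR_n$ on $[0,1]^{2m}$ and integers $k,\ell\ge1$,
\[
\sum_{|J|\ge k}\big|\widehat{\TT_\ell v}(J)\big|\le\sqrt{5\ell mn}\;Q^{-k/2}\min\{\|v\|_\infty,\,2^m\|v\|_2\}.
\]
\end{lemma}
\begin{proof}
Let $D=(2Q)^m$, and let $V$ be the $D\times D$ matrix with entries $V_\ab=\int vK_\ab\dd\om$. For an exponential this matrix has rank at most one. By Lemma \ref{lem_rank}, $V$ has rank at most $n(4\ell m+1)\le5\ell mn$. Jensen's inequality gives $V_\ab^2\le\int v^2K_\ab\dd\om$. So by \eqref{kernel}, the trace and Frobenius norms satisfy
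\begin{equation}\label{trace}
\|V\|_{\rm tr}\le\sqrt{5\ell mn}\,\|V\|_{\rm F}\le\sqrt{5\ell mn}\;D\min\{\|v\|_\infty,2^m\|v\|_2\}.
\end{equation}

Let $H_J$ be the Kronecker product whose $j$-th factor is $H$ for $j\in J$ and the all-ones matrix otherwise. Then $\widehat{\TT_\ell v}(J)=D^{-2}\langle V,H_J\rangle$, and $H_J$ has spectral norm $DQ^{-|J|/2}$. Since the rows and columns of $H$ sum to zero, $H_J^{\top}H_{J'}=H_JH_{J'}^{\top}=0$ for $J\ne J'$. The matrices $H_J$ thus have mutually orthogonal row spaces and mutually orthogonal column spaces. Any signed sum of those with $|J|\ge k$ therefore has spectral norm at most $DQ^{-k/2}$. Choose the signs of $\langle V,H_J\rangle$, and use \eqref{trace} and the duality of the trace and spectral norms.
\end{proof}

\begin{proposition}\label{prop_poly}
Let $v\in\RR_n$ on $[0,1]^{2m}$ and let $k\ge1$ be an integer. There is a polynomial $p$ of degree less than $2k$ such that, for every $s\in\Gamma_m$,
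\[
\min_{\{G_m=s\}}v-\eta\le p(s)\le\max_{\{G_m=s\}}v+\eta,\qquad\eta=15\,m\sqrt n\;Q^{(1-k)/2}\|v\|_\infty.
\]
\end{proposition}
\begin{proof}
Take $\ell=Q^k$. By Lemma \ref{lem_pattern}, $\TT_\ell v$ is uniformly within $\sqrt{5mn}\,Q^{-k/2}\|v\|_\infty$ of a multilinear polynomial of degree less than $2k$. By the symmetrization lemma of Minsky and Papert \cite{MP}, the mean of that polynomial over $\{z:\bar z=s\}$ is a polynomial $p(s)$ of degree less than $2k$. By \eqref{kernel} and \eqref{level}, $\TT_\ell v(z)$ is within $12mQ^{(1-k)/2}\|v\|_\infty$ of a weighted mean of $v$ over $\{G_m=\bar z\}$. The two errors add up to at most $\eta$.
\end{proof}

\subsection{Uniform error}
Proposition \ref{prop_poly} reduces the problem to one variable. The next two lemmas give the required lower and upper bounds for $\artanh$.

\begin{lemma}\label{lem_lower}
Let $k\ge2$ and $0<\theta\le1-k^{-2}$, and define $r\in(0,1)$ by $\theta=2r/(1+r^2)$. If $m=4608k^2$, then every polynomial $p$ of degree less than $2k$ satisfies
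\[
\max_{s\in\Gamma_m}|p(s)-\artanh(\theta s)|\ge r^{6k}/24.
\]
\end{lemma}
\begin{proof}
Taking the real part of $\log\frac{1+z}{1-z}$ on $|z|=r$ gives
\[
\artanh(\theta s)=\sum_{j\text{ odd}}\frac{2r^j}{j}\,T_j(s),\qquad|s|\le1.
\]
Truncate this series at degree $K=48k$. Since $(1-r)^2\ge1-\theta\ge k^{-2}$, the truncation error is at most $2r^K/(K(1-r))\le r^{6k}/24$. Let $q=\sum_jq_jT_j$ be the truncated series minus $p$. Then
\[
2\|q\|\ge2\int_0^1q(\cos2\pi t)\cos(8\pi kt)F_{2k}(t)\dd t=\sum_{|j|<2k}\Big(1-\frac{|j|}{2k}\Big)q_{4k+j}.
\]
The indices $4k+j$ lie between $2k$ and $6k$, so $p$ does not contribute. The weights with $j$ odd sum to $k$. The right-hand side is therefore at least $k\cdot2r^{6k}/(6k)=r^{6k}/3$. Since $m=2K^2$, \eqref{grid} gives $\max_{\Gamma_m}|q|\ge r^{6k}/12$. Subtracting the truncation error proves the claim.
\end{proof}

\begin{lemma}\label{lem_upper}
For $k\ge1$ and $0\le\delta\le1/2$, there is a polynomial $p$ of degree $4k-3$ with $\|p\|\le16k^2$ and
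\[
|\tanh p(s)-s|\le Ck^{-2}e^{-2k\sqrt\delta}\qquad\text{for }|s|\le1-\delta.
\]
\end{lemma}
\begin{proof}
Put $\theta=1-\delta$ and
\[
R(t)=\Big(\frac{U_{k-1}(t)}{k}\Big)^2\Big(\frac{T_k(t/\theta)}{T_k(1/\theta)}\Big)^2,\qquad p(s)=\int_0^s\frac{1-R(t)}{1-t^2}\dd t.
\]
The polynomial $R$ is even, $R(\pm1)=1$, and $0\le R\le1$ on $[-1,1]$. So $p$ is an odd polynomial of degree $4k-3$ that is nondecreasing on $[-1,1]$, and $p\le\artanh$ on $[0,1)$. Markov's inequality gives $1-R(t)\le16k^2(1-t)$ on $[0,1]$, whence $\|p\|\le16k^2$.

Let $\kappa=T_k(1/\theta)^{-2}\le1$. Since $\cosh\sqrt\delta\le1+\delta\le1/\theta$, we have $\kappa\le4e^{-2k\sqrt\delta}$. Also $R(t)\le\kappa k^{-2}/(1-t^2)$ on $[0,\theta)$. For $0\le s\le\min\{\theta,1-k^{-2}\}$, it follows that
\[
0\le\artanh s-p(s)=\int_0^s\frac{R(t)}{1-t^2}\dd t\le\frac{\kappa k^{-2}}{1-s}\le1.
\]
The logarithm of $\tanh'$ is $2$-Lipschitz, so $\tanh'\le e^2(1-s^2)$ between $p(s)$ and $\artanh s$. Hence $0\le s-\tanh p(s)\le15\kappa k^{-2}$ for these $s$.

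The remaining range $1-k^{-2}<s\le\theta$ is nonempty only if $k\sqrt\delta<1$. There the monotonicity of $p$ gives $0\le s-\tanh p(s)\le16k^{-2}$. Negative $s$ follow by oddness.
\end{proof}

We can now prove \eqref{intro_rate}.

\begin{theorem}\label{thm_sharp}
There are absolute constants $B_0,c,C>0$ with the following property. Let $B\ge B_0$, $0\le\delta\le1/2$, $n\ge B$ and $\lambda=\log n/\log B$. Then
\[
c\,\lambda^{-2}e^{-C\sqrt\delta\,\lambda}\le E_n^{\tanh}(B,\delta)\le C\,\lambda^{-2}e^{-c\sqrt\delta\,\lambda}.
\]
In particular, $E_n^{\tanh}(B,0)\asymp(\log B/\log n)^2$. The lower bound is attained by a $C^\infty$ target in a dimension $d\le C\lambda^2$, and it remains true with $\RR_{dn}$ in place of $\Sigma_{dn}$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Since $E_n^{\tanh}\le1$, we may assume $\lambda\ge32$. Let $k=\lfloor\lambda/32\rfloor$, take $p$ from Lemma \ref{lem_upper}, and let $g\in\KK_d(B,\delta)$. The recurrence $T_{j+1}(g)=2gT_j(g)-T_{j-1}(g)$ gives $\|T_j(g)\|_\BB\le(3B)^j$. The Chebyshev coefficients of $p$ are at most $32k^2$ in modulus. For $B\ge6$, therefore,
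\[
\|p(g)\|_\BB\le64k^2(3B)^{4k-3}\le B^{8k}\le n^{1/4}.
\]
Lemma \ref{lem_barron} provides $v\in\Sigma_{dn}$ with $\|v-p(g)\|_\infty\le Cn^{-1/4}\le Ce^{-\lambda/4}$. Since $\tanh$ is $1$-Lipschitz and $k\ge\lambda/64$,
\[
\|\tanh v-g\|_\infty\le Ck^{-2}e^{-2k\sqrt\delta}+Ce^{-\lambda/4}\le C\lambda^{-2}e^{-\sqrt\delta\,\lambda/32}.
\]

\emph{Lower bound.} Let $Q$ be the largest power of two with $C_\chi Q^3\le B$. If $B_0$ is large, then $Q^4\ge B$. Put
\[
k=\lceil10\lambda\rceil,\quad m=4608k^2,\quad d=2m,\quad\delta'=\delta+k^{-2},\quad\theta=1-\delta',\quad g=\theta G_m.
\]
Then $g\in\KK_d(B,\delta)$ by \eqref{G_norm}. The number $r$ of Lemma \ref{lem_lower} satisfies $r\ge\theta/2>1/5$. Let $v\in\RR_{dn}$ and $\eps=\|\tanh v-g\|_\infty$. We claim that
\begin{equation}\label{claim}
\eps\ge\delta'r^{6k}/96.
\end{equation}

We may assume $\eps\le\delta'/2$. Then $g$ and $\tanh v$ take values in $[-1+\delta'/2,1-\delta'/2]$, where the derivative of $\artanh$ is at most $2/\delta'$. Hence
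\[
\|v-\artanh g\|_\infty\le2\eps/\delta',\qquad\|v\|_\infty\le2/\delta'\le2k^2.
\]
Apply Proposition \ref{prop_poly} with $2mn$ ridge terms. Since $\sqrt n\le Q^{2\lambda}\le Q^{k/5}$ and $Q^{1/2}\le Q^{k/20}$, its error term is at most $Ck^5Q^{-k/4}$. Lemma \ref{lem_lower} now gives
\[
\frac{r^{6k}}{24}\le\frac{2\eps}{\delta'}+Ck^5Q^{-k/4}.
\]
If $B_0$ is large enough, the last term is at most $5^{-6k}/48\le r^{6k}/48$ for every $k\ge10$. This proves \eqref{claim}.

Finally, $(1-r)^2=\delta'(1+r^2)\le2\delta'$, so $\log(1/r)\le(1-r)/r\le8\sqrt\delta+8/k$. Thus \eqref{claim} yields $\eps\ge ck^{-2}e^{-48k\sqrt\delta}$, and $k\le11\lambda$.
\end{proof}

The exponent $2$ in Theorem \ref{thm_sharp} was computed for $\tanh$. The loss of all algebraic rates, however, follows from admissibility alone.

\begin{theorem}\label{thm_all}
Let $\tau$ be any admissible output activation and let $B\ge B_0$. Then
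\[
\limsup_{n\to\infty}\,n^\beta E_n^\tau(B,0)=\infty\qquad\text{for every }\beta>0.
\]
\end{theorem}
\begin{proof}
Suppose that $E_n^\tau(B,0)=O(n^{-\beta})$ for some $\beta\in(0,1]$. Take $Q=2$, so that $\|G_m\|_\BB\le B$, and fix $\theta\in(0,1)$. For each $j$, take $m=n=2^j$ and choose $v_j\in\Sigma_{2mn}$ with $\|\tau(v_j)-\theta G_m\|_\infty=O(2^{-\beta j})$. For large $j$ the values of $\tau(v_j)$ lie in a fixed compact subset of $(-1,1)$, so $\|v_j\|_\infty=O(1)$.

Proposition \ref{prop_poly} with $k=6j$ gives a polynomial $p_j$ of degree less than $12j$, with error term $30\cdot2^{-j}\|v_j\|_\infty$. In particular $p_j=O(1)$ on $\Gamma_m$. By \eqref{grid} and Markov's inequality, $p_j$ varies by $O(j^22^{-j})$ between a point of $[-1,1]$ and the nearest grid point. Put $q_j(s)=p_j(s/\theta)$ and $\eta_j=2^{-\beta j/2}$. Since $\psi=\tau^{-1}$ is increasing, there is $j_0$ such that
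\begin{equation}\label{sandwich}
\psi(s-\eta_j)-\eta_j\le q_j(s)\le\psi(s+\eta_j)+\eta_j\qquad\text{for }|s|\le\theta,\ j\ge j_0.
\end{equation}

A monotone function is differentiable almost everywhere. By \eqref{sandwich}, $\sup_{j\ge j_0}|q_j(s)-\psi(s)|/\eta_j$ is therefore finite for almost every $s\in[-\theta,\theta]$, and so it is bounded on a set $X$ of measure at least $2\theta^2$. The Remez inequality gives, on the whole interval $[-1,1]$,
\[
\|q_{j+1}-q_j\|=O\big(2^{-\beta j/2}\,T_{12(j+1)}(2\theta^{-2}-1)\big).
\]
There is $\theta_0<1$, depending only on $\beta$, such that the right-hand side decays geometrically for every $\theta\in[\theta_0,1)$. The degrees grow linearly in $j$. By Bernstein's inequality, $q_j$ then converges uniformly in some ellipse around $[-1,1]$. The limit $\Psi_\theta$ is holomorphic there, and it equals $\psi$ on $[-\theta,\theta]$ by \eqref{sandwich}.

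By the identity theorem, $\Psi_\theta=\Psi_{\theta_0}$ on $[-1,1]$ for all $\theta\in[\theta_0,1)$. Hence $\psi=\Psi_{\theta_0}$ on $(-1,1)$, and $\psi$ is bounded. This is impossible, because $\psi$ maps $(-1,1)$ onto $\R$.
\end{proof}

\begin{remark}
These are statements about a Barron ball, uniformly in the dimension. For each single target $g=\theta G_m$, the function $\artanh g$ is smooth, so the error is $O(n^{-1/2})$ with a constant depending on $g$. What fails is any useful control of that constant. By Theorem \ref{thm_sharp}, there are targets of Barron norm at most $B$ in arbitrarily large dimensions $d$ for which uniform accuracy $c/d$ requires width $B^{c\sqrt d}$ with a $\tanh$ output. Without it, width $CB^2d^3$ suffices. We have not tried to optimize $B_0$.
\end{remark}

\subsection{Mean-square error}
In this subsection $\tau=\tanh$ and $\psi=\artanh$. We begin with uniformly distributed parameters. The result also shows that choosing $C_\alpha$ to be a large fixed multiple of $\sup|\alpha^*|$ does not remove the loss.

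\begin{theorem}\label{thm_L2}
For every $\theta\in(0,1)$ and $\beta\in(0,1/2]$, there are $B$ and $n_0$ with the following property. For each $n\ge n_0$, there are $d\le\log n$ and $g\in C^\infty([0,1]^d)$ with $\|g\|_\BB\le B$ and $\|g\|_\infty=\theta$ such that, for every $\Lambda\in[1,n]$,
\[
\|\tanh v-g\|_2\ge\frac{n^{-\beta}}{\Lambda}\qquad\text{for all }v\in\RR_n\text{ with }\|v\|_2\le\Lambda.
\]
Moreover, $\|\tanh v-g\|_\infty\ge c_\theta n^{-\beta}$ for all $v\in\RR_n$.
\end{theorem}
\begin{proof}
Let $m$ be the largest odd integer with $(24/\theta)^m\le n^{\beta/2}$. Then $d=2m\le\log n$, and $m/\log n$ has a positive limit. We can therefore fix $Q=Q(\theta,\beta)$ so that $Q^{m/2}\ge n^3$ for all large $n$. Put $B=C_\chi Q^3$, $g=\theta G_m$ and $J=\{1,\dots,m\}$.

Let $\Phi(z)=\psi(\theta\bar z)=\sum_{j\text{ odd}}(\theta\bar z)^j/j$. Every power of $\bar z$ has nonnegative Fourier coefficients. Keeping only the term $j=m$, we obtain
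\begin{equation}\label{top}
\widehat\Phi(J)\ge\frac{\theta^m}{m}\cdot\frac{m!}{m^m}\ge\Big(\frac\theta6\Big)^m\ge4^mn^{-\beta/2}.
\end{equation}

For $t\in\R$ and $|s|\le\theta$, we have $|t-\psi(s)|\le C_\theta(1+|t|)\,|\tanh t-s|$. This follows from the mean value theorem if $|\tanh t|\le(1+\theta)/2$, and from $|\tanh t-s|\ge(1-\theta)/2$ otherwise. With $\eps=\|\tanh v-g\|_2$, the Cauchy--Schwarz inequality gives $\|v-\psi(g)\|_1\le2C_\theta\Lambda\eps$.

Take $\ell=n$ and write $\Phi=(\Phi-\TT_\ell\psi(g))+\TT_\ell(\psi(g)-v)+\TT_\ell v$. We estimate the first two terms by \eqref{kernel} and \eqref{level}, and the third by Lemma \ref{lem_pattern} with $k=m$. This gives
\[
\widehat\Phi(J)\le12m\,\psi(\theta)\sqrt{Q/n}+2C_\theta4^m\Lambda\eps+\sqrt{5m}\;n\,Q^{-m/2}\,2^m\Lambda .
\]
Divide by $4^m$, and use \eqref{top} and $\Lambda\le n$. We find $n^{-\beta/2}\le O(n^{-1/2})+2C_\theta\Lambda\eps$. Hence $\Lambda\eps\ge n^{-\beta}$ for large $n$.

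For the last assertion we may assume $\|\tanh v-g\|_\infty\le(1-\theta)/2$. Then the first assertion applies with $\Lambda=1+\psi((1+\theta)/2)$.
\end{proof}

\begin{remark}
The exact pre-activation $\psi(g)$ is bounded by $\psi(\theta)$. Theorem \ref{thm_L2} excludes the dimension-free rate $n^{-1/2}$ even when $\|v\|_2$ may grow like $n^a$ with $a<1/2$. It applies in particular to classes with a fixed bound on the path norm, which are the usual setting for Rademacher estimates. Our proof does need some restriction, because a small mean-square error leaves $v$ uncontrolled on a small set, and Lemma \ref{lem_pattern} integrates over that set.
\end{remark}

For other sampling laws no restriction is needed, and two parameters suffice. The next example shows that no rate at all passes in general from ordinary networks to bounded ones.

\begin{theorem}\label{thm_slow}
Let $\sigma$ be the ReLU, and let $(\eps_n)$ and $(\gamma_n)$ be positive sequences decreasing to zero. There are a continuous $g:[0,1]^2\to[0,1/2]$ and an absolutely continuous probability law $P$ on $[0,1]$ such that, for all large $n$,
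\[
\inf_{v\in\Sigma_n}\|v-g\|_\infty\le\eps_n\qquad\text{and}\qquad\inf_{v\in\Sigma_n}\|\tanh v-g\|_{L^2(P\otimes P)}\ge\gamma_n.
\]
\end{theorem}
\begin{proof}
For $j\ge1$, let $t_j=2^{-j}$, $\kappa_j=2^{-j-2}\min\{1,\eps_{4j}\}$ and $r_j=2^{-j-3}e^{-18n_j}$. The integers $1\le n_1<n_2<\cdots$ will be chosen last. Let $h_j$ be the ramp that vanishes to the left of $t_j-r_j$, equals one to the right of $t_j+r_j$, and is affine in between. Put
\[
g(\om)=\sum_{j\ge1}\kappa_j\big(h_j(\om_1)+h_j(\om_2)\big).
\]
Then $g$ is continuous and $0\le g\le1/2$. The terms with $j\le n/4$ form an element of $\Sigma_n$, and the others sum to at most $\eps_n$. This proves the first inequality.

Fix $j$. Let $Y$ and $Y'$ be independent, with logarithms uniformly distributed on $[\log r_j,\log2^{-j-3}]$, an interval of length $18n_j$. Let $P_j$ be the mean of the four laws of $t_j\pm Y$ and $t_j\pm2Y$, and set $P=\sum_j2^{-j}P_j$. For a function $F$ on the square, define
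\[
D_{y,y'}F=\sum_{s,s'=\pm1}ss'\,F(t_j+sy,\,t_j+s'y'),\qquad\mathcal DF=2D_{Y,Y'}F-D_{2Y,2Y'}F.
\]
The functional $\mathcal D$ uses eight random points, and the moduli of its coefficients sum to $12$. The intervals $[t_j-2^{-j-2},t_j+2^{-j-2}]$ are disjoint. With $s_j=2\sum_{i>j}\kappa_i$, we therefore have
\[
\mathcal D\psi(g)=\Delta_j:=\psi(s_j+2\kappa_j)-2\psi(s_j+\kappa_j)+\psi(s_j).
\]
By strict convexity $0<\Delta_j<1$, and $\Delta_j$ does not depend on the integers $n_i$.

Write a neuron as $(wy+w'y'+b)_+$ in coordinates $(y,y')$ centered at $(t_j,t_j)$. Suppose that one of the numbers $|w|Y$, $|w'|Y'$, $|b|$ is at least four times each of the other two. On the eight points, the neuron then equals $wy+w'y'+b$ times $\mathbf 1_{\{wy>0\}}$, $\mathbf 1_{\{w'y'>0\}}$ or $\mathbf 1_{\{b>0\}}$, respectively. Each of these products is the sum of a function of one variable and a positively homogeneous function of degree one, and $\mathcal D$ annihilates both.

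If none of the three numbers dominates, two of them are nonzero with ratio in $[1/4,4]$. This event has probability at most $3\log16/(18n_j)\le1/(2n_j)$. So for every $v\in\Sigma_{n_j}$, we have $\mathcal Dv=0$ with probability at least $1/2$.

When $\mathcal Dv=0$, one of the eight points satisfies $|v-\psi(g)|\ge\Delta_j/12$. Since $0\le\psi(g)\le1$, it also satisfies $|\tanh v-g|\ge c\Delta_j$. The laws of the eight points sum to at most $16\,P_j\otimes P_j\le16\cdot4^j\,P\otimes P$. Consequently
\[
\inf_{v\in\Sigma_{n_j}}\|\tanh v-g\|_{L^2(P\otimes P)}\ge e_j:=c\,2^{-j}\Delta_j.
\]
Now choose the $n_j$ so that $\gamma_{n_j}\le e_{j+1}$. For $n_j<n\le n_{j+1}$, the error at width $n$ is at least $e_{j+1}\ge\gamma_n$.
\end{proof}

\section{Application to linear second-order elliptic PDEs}\label{pde}
We now realize the scalar targets as exact coefficients of \eqref{main_eq}. Given $C_\alpha>0$ and $g\in C(\Omega)$ with $\|g\|_\infty<1$, let
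\begin{equation}\label{forcing}
f_g(x;\om)=C_\alpha\,g(\om)\big(-\phi_1''(x)+\nu\phi_1(x)\big).
\end{equation}
This forcing belongs to $C(\Omega;L^1(I))$ and is a polynomial of degree at most three in $x$. The solution is $u=C_\alpha g(\om)\phi_1(x)$; for the Neumann problem with $\nu=0$ we take the solution of mean zero. For every $N\ge2$ we have $u_N=u$ and $\alpha^*=(C_\alpha g,0,\dots,0)$, so $\sup|\alpha^*|<C_\alpha$. There is no discretization error, and the whole error comes from the network.

\begin{theorem}\label{thm_main}
Let $\nu\ge0$ and $N\ge2$, impose either boundary condition, and let $u$ be the solution with forcing \eqref{forcing}.
\begin{enumerate}[(i)]
\item For every admissible $\tau$,
\[
C_\alpha E_n^\tau(B,\delta)\le\sup_{d\ge1}\ \sup_{g\in\KK_d(B,\delta)}\ \inf_{\alpha\in\NN_{dn}}\|u-u[\alpha]\|_{L^\infty(\Omega;H^1(I))}\le4C_\alpha E_n^\tau(B,\delta).
\]
For $B\ge B_0$ and $\delta=0$, this error is not $O(n^{-\beta})$ for any $\beta>0$. If moreover $\tau=\tanh$ and $n\ge B$, it has exact order $C_\alpha(\log B/\log n)^2$.
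\item Let $\tau=\tanh$, and let $n$, $\beta$, $g$ and $\Lambda$ be as in Theorem \ref{thm_L2}. Every $\alpha\in\NN_n$ whose first pre-activation satisfies $\|v_1\|_2\le\Lambda$ has
\[
\|u-u[\alpha]\|_{L^2(\Omega;H^1(I))}\ge C_\alpha n^{-\beta}/\Lambda .
\]
\item Let $\tau=\tanh$, let $\sigma$ be the ReLU, and let $(\gamma_n)$, $g$ and $P$ be as in Theorem \ref{thm_slow}. For all large $n$ and every $\alpha\in\NN_n$,
\[
\|u-u[\alpha]\|_{L^2(P\otimes P;H^1(I))}\ge C_\alpha\gamma_n .
\]
\end{enumerate}
In particular, each lower bound holds for the prediction $u_{N,n,M}$ trained over the corresponding class, for every $M$ and every realization of the samples.
\end{theorem}
\begin{proof}
By \eqref{stiff}, the derivatives $\phi_k'$ are orthogonal, and $\int_I|\phi_1'|^2\dd x$ equals $10$ in the Dirichlet case and $5/3$ in the Neumann case. For every $\om$, therefore,
\[
\|u(\cdot\,;\om)-u[\alpha](\cdot\,;\om)\|_{H^1(I)}\ge|\alpha_1^*(\om)-\alpha_1(\om)|=C_\alpha|g(\om)-\tau(v_1(\om))|.
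\]
This gives the first inequality in (i). Together with Theorems \ref{thm_L2} and \ref{thm_slow}, it also gives (ii) and (iii).

For the second inequality in (i), take $v_k\equiv\psi(0)$ for $k\ge2$. Then $u-u[\alpha]=C_\alpha(g-\tau(v_1))\phi_1$, and $\|\phi_1\|_{H^1(I)}^2\le10+\frac23+\frac27<16$. The rates in (i) follow from Theorems \ref{thm_sharp} and \ref{thm_all}.
\end{proof}

\begin{remark}
The loss is easy to avoid. Besides its Rademacher hypothesis and the existence of minimizers, the convergence proof of \cite{KYH} uses only that $\NN_n$ is uniformly bounded and approximates $\alpha^*$. Both properties hold if $\tau$ is replaced by clipping to $[-1,1]$, a standard device in regression. Clipping never increases the distance to a target with $|g|\le1$, so every approximation rate of ordinary networks is kept.
\end{remark}

\section{Conclusion}\label{concl}
We have determined how far the universal approximation theorem behind ULGNet can be made quantitative for two-layer networks. On large Barron balls, a $\tanh$ output turns the dimension-free uniform rate $n^{-1/2}$ into $(\log n)^{-2}$. A margin $\delta\le1/2$ recovers only an exponent of order $\sqrt\delta/\log B$, and without a margin no admissible output activation has an algebraic rate. The obstruction is already present for a single Legendre mode, so it is independent of the conditioning of the Galerkin matrix, the number of samples and the optimizer.

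Two questions remain. The first is whether Theorem \ref{thm_L2} holds with no restriction on the pre-activation. Our method would need a version of Lemma \ref{lem_pattern} that tolerates arbitrary errors on a small set, which resembles the matrix rigidity problem. The second is to find the smallest radius $B$ for which the rate $n^{-1/2}$ fails.

\end{document}
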